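\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\noindent{\bf Proof:} }{\hfill$\square$\par\medskip}
\newenvironment{hangref}{\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}}}{\end{list}}

\title{\bf A Short Proof of the Complexity Classification\\ for Vehicle Platooning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:} The energy that a vehicle saves in a platoon depends on its position, so the order of the vehicles on each road segment matters. Chen and Hall classify the complexity of choosing these orders to minimize either total or maximum energy usage, and give an exact algorithm for the case of limited position changes. We give short proofs of both results. Every strong {\em NP}-hardness statement in the classification follows from the classical Numerical 3-Dimensional Matching problem through one construction, which appends a long road segment. A second use of the same construction covers identical vehicles on three segments, a case that previously required a separate paper. For limited position changes, one recurrence over sets of occupied positions replaces a binary search over tuples of vehicle paths, and has a smaller running time.

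\medskip
\noindent{\bf Key Words and Phrases:} vehicle platooning, computational complexity, dynamic programming.

\medskip
\noindent{\bf 2020 Mathematics Subject Classification:} Primary 90B06. Secondary 90C27, 68Q25.

\section{Introduction}

A {\em vehicle platoon} is a group of vehicles that drive close together to reduce aerodynamic drag. Vehicles near the back save the most energy. Resequencing the platoon between road segments can therefore lower its energy bill, spread the savings evenly, and keep weak batteries from running out.

Chen and Hall (2026a) determine when an optimal sequencing plan can be found efficiently. Their central contribution is a complexity classification, established through a series of separate propositions. The last of these, Proposition~23, is an exact algorithm for limited position changes, and they introduce it as their main result. We collect all their exact algorithm and intractability results, including that one, in Theorem~\ref{thm:main}, and prove it in full. Their approximation guarantees and computational study are separate from the classification, and we do not revisit them.

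The proof is simpler in three ways.
\begin{enumerate}
\item One construction (Lemma~\ref{lem:segment}) replaces four strong {\em NP}-hardness reductions. It also removes the need for the theorem of Yu et al.\ (2004), on which three of those reductions depend.
\item The same construction settles the case that the classification left open, without the symmetric matching theorem of Chen and Hall (2026b, 2026c).
\item For limited position changes, we record only which positions are occupied, and not by whom. The algorithm becomes a single recurrence, with no list of candidate objective values and no binary search.
\end{enumerate}
The only results we use without proof are the hardness of two textbook problems, which are stated in Section~\ref{sec:prelimres}.

Section~\ref{sec:lit} discusses earlier work. Section~\ref{sec:prelim} gives the model, two lemmas, and the theorem. Section~\ref{sec:main} proves the basic cases for both objectives together, and Section~\ref{sec:ext} proves the two extensions. Section~\ref{sec:conc} concludes.

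\section{Related Literature}\label{sec:lit}

\subsection{Numerical matching}

Minimizing the maximum usage of identical vehicles is a special case of permuting the entries within each column of a matrix to minimize the largest row sum. Hsu (1984) and Coffman and Yannakakis (1984) study that problem, which is easy for two columns and hard for three. Its hardness does not transfer directly, because the columns that arise from a platoon are all multiples of one vector.

Earlier proofs meet this difficulty by using segments of equal length, and hence matching problems with equal classes. For two segments, Chen and Hall (2026a) invoke the theorem of Yu et al.\ (2004) that Numerical 3-Dimensional Matching remains strongly {\em NP}-complete when two of its classes are $\{1,\ldots,n\}$. For arbitrarily many segments, they reduce from 3-Partition. For identical vehicles on three segments, Chen and Hall (2026b, 2026c) prove hardness of numerical matching with three identical classes. Their reduction uses nine filler patterns, a four-coordinate encoding, and bipartite edge coloring.

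We use instead the freedom that the model gives to choose unequal lengths. Large offsets and filler items are standard tools in numerical reductions (Garey and Johnson 1979). Our contribution is the observation that one long segment is enough to force the fillers into place.

\subsection{Exact algorithms}

Dynamic programming over subsets is due to Bellman (1962) and Held and Karp (1962). It is well known that bounded displacement leaves only a few relevant subsets. Balas (1999) uses this fact for the traveling salesman problem, and Kl{\o}ve (2009) uses it to count permutations. Section~\ref{sec:limited} applies this idea to all segments at once, together with the displacement bound observed by Chen and Hall (2026a).

The remaining algorithms below, the exchange argument for one segment, and the use of Partition for a fixed number of vehicles all come from Chen and Hall (2026a). For these parts, we only shorten the proofs.

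\section{Preliminaries}\label{sec:prelim}

\subsection{Problem statement and notation}

There are $n$ vehicles and $m$ road segments, with lengths $D_1,\ldots,D_m>0$. Position $p$ saves a fraction $\eta_p$ of a vehicle's energy. We call $\lambda_p=1-\eta_p$ its {\em factor}, where $1\ge\lambda_1\ge\cdots\ge\lambda_n>0$. Vehicle $j$ has four parameters: a capacity $C_j>0$, a usage rate $\delta_j>0$, an initial state of charge $S_j$, and a minimum state of charge $\beta_j$, where $0\le\beta_j<S_j\le1$. Let $Q=\max_j C_jS_j$.

A {\em path} $P=(p_1,\ldots,p_m)$ lists one position for each segment. Its {\em load} is
\[
\ell(P)=\sum_{i=1}^m D_i\lambda_{p_i},
\]
and vehicle $j$ uses energy $\delta_j\ell(P)$ on it. The vehicle {\em can afford} $P$ if $\ell(P)$ is at most its {\em limit} $C_j(S_j-\beta_j)/\delta_j$. A {\em solution} gives each vehicle a path, so that no two vehicles share a position on any segment. It is {\em feasible} if every vehicle can afford its path.

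Problem $F$ asks whether a feasible solution exists. Problems $TU$ and $MU$ ask for a feasible solution that minimizes the total and the maximum energy usage, respectively, or for a report that none exists. Thus hardness of $F$ implies hardness of both.

Vehicles are {\em identical} if they agree in all four parameters. Batteries are {\em ample} if every vehicle can afford every path. A bar, as in $\bar n$ or $\bar m$, marks a quantity that is fixed rather than part of the input. Running times count arithmetic operations at unit cost.

\subsection{Preliminary results}\label{sec:prelimres}

Of the following two problems, the first is strongly {\em NP}-complete and the second is {\em NP}-complete (Garey and Johnson 1979, problems SP16 and SP12).

\medskip
\noindent{\em Numerical 3-Dimensional Matching (N3DM).} The input is an integer $b$ and three lists $x,y,z$, each of $n$ positive integers less than $b$, with overall sum $nb$. Can the lists be reordered so that $x_j+y_j+z_j=b$ for every $j$?

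\medskip
\noindent{\em Partition.} The input is a list of positive integers with even sum $2X$. Can it be split into two parts, each with sum $X$?

\medskip
It is convenient to carry out the reductions in integers. A {\em load instance} consists of positive integer lengths $D_i$, factors $\lambda_p$ and limits $t_j$, with no restriction on the size or order of the factors. It is feasible if some solution gives every vehicle $j$ a load of at most $t_j$. A load instance {\em with surcharges} also has integers $z_1,\ldots,z_n\ge0$. These must be handed out, one per vehicle and in any order, so that load plus surcharge is at most $t_j$ for every vehicle $j$.

The key step is that an extra segment can simulate the surcharges.

\begin{lemma}\label{lem:segment}
A load instance with surcharges, $n$ vehicles and $m$ segments can be transformed in polynomial time into an equivalent load instance with no surcharges, $2n$ vehicles and $m+1$ segments. The numbers grow only polynomially. If the old limits are all equal, then so are the new ones.
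\end{lemma}
\begin{proof}
Let $D=\sum_i D_i$, let $M$ be the largest factor, limit or surcharge, and let $L=5DM$. Construct the following instance.
\begin{itemize}
\item Keep the old segments, and add a new one of length $2D$.
\item Create $n$ {\em light} positions with factors $2D\lambda_p$, and $n$ {\em heavy} positions with factors $L+z_k$.
\item Give original vehicle $j$ the limit $2D(L+t_j)$. Add $n$ {\em filler} vehicles, each with the smallest of these limits.
\end{itemize}
All numbers are $O(D^2M)$, and equal limits stay equal. Since $2DM<L$, every factor is at most $L+M$, and every limit lies strictly between $2DL$ and $2DL+L$. There are three types of path.
\begin{enumerate}
\item[(a)] A path that is light on the new segment has load at most $2D\cdot 2DM+D(L+M)\le 2DL$. Every vehicle can afford it.
\item[(b)] A path that is heavy on the new segment and on some old segment has load at least $2DL+L$. No vehicle can afford it.
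\item[(c)] A path with heavy position $k$ on the new segment and light positions $p_1,\ldots,p_m$ on the old ones has load $2D(L+z_k+\sum_i D_i\lambda_{p_i})$. Original vehicle $j$ can afford it exactly when $z_k+\sum_i D_i\lambda_{p_i}\le t_j$.
\end{enumerate}

\noindent$(\Rightarrow)$ A feasible solution with surcharges gives the original vehicles affordable paths of type~(c). For each $k$, let the $k$th filler take light position $k$ on the new segment and heavy position $k$ on every old one. These positions are free, and the fillers' paths have type~(a).

\smallskip
\noindent$(\Leftarrow)$ In a feasible solution of the new instance, exactly $n$ paths have type~(a), so the other $n$ have type~(c). If a filler has a path of type~(c), then some original vehicle has one of type~(a). Exchange their paths. This preserves feasibility, because fillers have the smallest limit. After at most $n$ exchanges, the original vehicles hold all the paths of type~(c). By (c), these paths describe a feasible solution with surcharges.
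\end{proof}

The next lemma translates load instances back into vehicle parameters.

\begin{lemma}\label{lem:translate}
A load instance without surcharges can be transformed in polynomial time into an equivalent instance of either of the following problems:
\begin{enumerate}
\item[(i)] problem $F$, where only one prescribed parameter varies among the vehicles;
\item[(ii)] the decision version of $MU$, where batteries are ample and only $\delta_j$ varies.
\end{enumerate}
The values of $n$ and $m$ are unchanged, the numbers grow only polynomially, and equal limits give identical vehicles.
\end{lemma}
\begin{proof}
Sort the factors, divide them by the largest one, and multiply the lengths by that same number. Loads are unchanged, so they are still integers. Let $T=\max_j t_j$, and use the appropriate row below.
\[
\begin{array}{c|cccc}
\text{Varying parameter} & C_j & S_j & \beta_j & \delta_j\\ \hline
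C_j & t_j & 1 & 0 & 1\\
S_j & T & t_j/T & 0 & 1\\
\beta_j & T & 1 & 1-t_j/T & 1\\
\delta_j & T^2 & 1 & 0 & \lfloor T^2/t_j\rfloor
\end{array}
\]
In the first three rows, vehicle $j$ has limit $t_j$. In the last row, $\delta_j\ge t_j$, so $\delta_jt_j\le T^2<(\delta_j+1)t_j\le\delta_j(t_j+1)$. Hence an integer load $\ell$ satisfies $\delta_j\ell\le T^2$ exactly when $\ell\le t_j$. This proves~(i). For~(ii), take the last row, raise the common capacity until batteries are ample, and ask whether the maximum usage can be at most $T^2$.
\end{proof}

\subsection{Overview of the results}

\begin{theorem}\label{thm:main}
The vehicle platooning problems in Table~\ref{tab:results} have the complexity shown there.
\end{theorem}

Each running time in the table is at most the corresponding bound of Chen and Hall (2026a). The last column shows where each entry is proved.

\begin{table}[ht]
\centering\footnotesize
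\setlength{\tabcolsep}{4pt}
\caption{The Complexity Classification.}\label{tab:results}
\smallskip
\begin{tabular}{llllll}
\toprule
Size & Assumptions & Problem & Result & Chen and Hall & Here\\
\midrule
$n,1$ & none & $TU,MU$ & $O(n\log n)$ & 1--3, 12 & Prop.~\ref{p:one}\\
$n,m$ & ample & $TU$ & $O(n\log n)$ & 11 & Cor.~\ref{c:ample}\\
$n,2$ & identical & $TU,MU$ & $O(n)$ & 4, 13 & Prop.~\ref{p:reverse}\\
$n,2$ & ample, equal $\delta_j$ & $TU,MU$ & $O(n)$ & 14 & Prop.~\ref{p:reverse}\\
$n,2$ & any one parameter varies & $F$ & strongly {\em NP}-hard & 5, 6, Cor.~1, 2 & Prop.~\ref{p:two}\\
$n,2$ & ample, only $\delta_j$ varies & $MU$ & strongly {\em NP}-hard & 15 & Prop.~\ref{p:two}\\
$n,\bar m\ge3$; $n,m$ & identical & $F$ & strongly {\em NP}-hard & open; 10, 18 & Prop.~\ref{p:three}\\
$n,\bar m\ge3$; $n,m$ & identical, ample & $MU$ & strongly {\em NP}-hard & open; 18 & Prop.~\ref{p:three}\\
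$\bar n\ge2,m$ & identical & $F$ & {\em NP}-hard & 7, 16 & Prop.~\ref{p:partition}\\
$\bar n\ge2,m$ & identical, ample & $MU$ & {\em NP}-hard & 16 & Prop.~\ref{p:partition}\\
$\bar n,m$ & integer usages & $TU,MU$ & $O(m\,n!\,Q^n)$ & 8, 17 & Prop.~\ref{p:pseudo}\\
\midrule
$n,\bar m$ & $\lambda_K=\cdots=\lambda_n$ & $TU,MU$ & $O(mn^{Km+1})$ & 21 & Prop.~\ref{p:few}\\
$n,m$ & position changes $\le K$ & $TU,MU$ & $O(n(2K)^{2m^2K+m})$ & 23 & Prop.~\ref{p:limited}\\
\bottomrule
\end{tabular}

\smallskip
\parbox{0.95\textwidth}{{\em Note:} The fifth column gives proposition and corollary numbers in Chen and Hall (2026a). ``Integer usages'' means that every $D_i\delta_j\lambda_p$ is an integer, as their count of states also presumes. In the last row, the sequence on the first segment is given.}
\end{table}

\section{Minimizing Total and Maximum Energy Usage}\label{sec:main}

\subsection{Problem with $m=1$ and Arbitrary $n$}

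\noindent{\bf Rule 1:} Fill the positions from front to back. Give each position to a vehicle with smallest $\delta_j$ among the unplaced vehicles that can afford it. If there is none, report infeasibility.

\begin{proposition}\label{p:one}
For $m=1$, Rule~1 solves both $TU$ and $MU$ in $O(n\log n)$ time.
\end{proposition}
\begin{proof}
Suppose a feasible solution agrees with the rule before position $p$, and puts vehicle $k$ at $p$. Then $k$ is a candidate for $p$, so the rule picks some vehicle $j$ with $\delta_j\le\delta_k$. The solution has $j$ at a position $q\ge p$. Exchange $j$ and $k$. This is feasible, since $j$ can afford $p$ and $k$ does not move forward. The total usage falls by $D_1(\delta_k-\delta_j)(\lambda_p-\lambda_q)\ge0$, and neither new usage exceeds the old usage $D_1\delta_k\lambda_p$ of $k$. Doing this for $p=1,\ldots,n$ turns any feasible solution into that of the rule, and worsens neither objective.

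To implement the rule, sort the vehicles by limit. Insert each into a heap keyed by $\delta_j$ as soon as it can afford the current position.
\end{proof}

\begin{corollary}\label{c:ample}
With ample batteries and any $m$, problem $TU$ is solvable in $O(n\log n)$ time.
\end{corollary}
\begin{proof}
The problem separates by segment. On each one, Rule~1 returns the same sequence, in non-decreasing order of $\delta_j$.
\end{proof}

\subsection{Problem with $m=2$ and Arbitrary $n$}

\noindent{\bf Rule 2:} Give vehicle $k$ the path $(k,n+1-k)$, for $k=1,\ldots,n$, and check feasibility.

\begin{proposition}\label{p:reverse}
Let $m=2$. If the vehicles are identical, or have equal usage rates and ample batteries, then Rule~2 solves both $TU$ and $MU$ in $O(n)$ time.
\end{proposition}
\begin{proof}
Fix any solution and any $k$. The first $k$ vehicles on segment~1 cannot all fit into the last $k-1$ positions on segment~2. One of them therefore has load at least $D_1\lambda_k+D_2\lambda_{n+1-k}$. Hence Rule~2 minimizes the maximum load. Under either assumption, it follows that the rule finds a feasible solution if one exists, and minimizes the maximum usage. The total usage is the same in all solutions.
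\end{proof}

\begin{proposition}\label{p:two}
For $m=2$, feasibility of load instances is strongly NP-hard. Hence so are problems (i) and (ii) of Lemma~\ref{lem:translate}.
\end{proposition}
\begin{proof}
Read an instance of N3DM as a load instance with one segment of length~1, factors $x_p$, surcharges $z_k$, and limits $b-y_j$. It is feasible exactly when the numbers can be matched into triples with sums at most $b$. Since the overall sum is $nb$, every such triple has sum exactly $b$. Now apply Lemma~\ref{lem:segment}.
\end{proof}

\subsection{Problem with $m\ge3$ and Arbitrary $n$}

\begin{proposition}\label{p:three}
For every fixed $m\ge3$, and therefore for arbitrary $m$, feasibility of load instances with equal limits is strongly NP-hard. Hence, for identical vehicles, so are problem $F$ and problem $MU$ with ample batteries.
\end{proposition}
\begin{proof}
Take a load instance with $m-1$ segments, and let $T=\max_j t_j$. Replace all the limits by $T$, and introduce the surcharges $T-t_1,\ldots,T-t_n$. Whichever vehicle receives surcharge $T-t_j$ must have load at most $t_j$, so feasibility is unchanged. Lemma~\ref{lem:segment} now gives an equivalent load instance with $m$ segments and equal limits. The first claim follows by induction on $m$, starting from Proposition~\ref{p:two}. The second follows from Lemma~\ref{lem:translate}.
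\end{proof}

\subsection{Problem with Arbitrary $m$ and Fixed $n$}

\begin{proposition}\label{p:partition}
For every fixed $n\ge2$ and identical vehicles, problem $F$ and problem $MU$ with ample batteries are NP-hard.
\end{proposition}
\begin{proof}
Use the numbers of a Partition instance as segment lengths, and add $n-2$ segments of length $X$. Take the factors $2,1,\ldots,1$ and the common limit $(n+1)X$. The load of a vehicle is $nX$ plus the distance over which it leads. So this load instance is feasible exactly when the segments split into $n$ groups, each of length $X$. Every added segment fills a group by itself, and the other two groups solve Partition. Now apply Lemma~\ref{lem:translate}.
\end{proof}

\begin{proposition}\label{p:pseudo}
For fixed $n$ and integer usages, $TU$ and $MU$ are solvable in $O(m\,n!\,Q^n)$ time.
\end{proposition}
\begin{proof}
For $i=1,\ldots,m$, tabulate the vectors of vehicle usages that are attainable on the first $i$ segments without exceeding any limit. They lie in $\{1,\ldots,\lfloor Q\rfloor\}^n$. Starting from the zero vector, each table is obtained by extending every vector of the previous one in all $n!$ ways. Choose the best vector of the last table, if there is one, and backtrack.
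\end{proof}

\section{Extensions}\label{sec:ext}

\subsection{Few distinct positions}

\begin{proposition}\label{p:few}
If $\lambda_K=\cdots=\lambda_n$, then $TU$ and $MU$ are solvable in $O(mn^{Km+1})$ time.
\end{proposition}
\begin{proof}
All usages are determined by the occupants of the first $K$ positions on each segment. There are at most $n^{Km}$ choices, and each is evaluated in $O(mn)$ time.
\end{proof}

\subsection{Limited position changes}\label{sec:limited}

Here the sequence on segment~1 is given, and we number the vehicles so that vehicle $j$ starts in position $j$. Between consecutive segments, each vehicle may move by at most $K\ge1$ positions. The vehicle parameters are arbitrary.

Let $\Omega$ be the set of all $mn$ {\em cells} $(i,p)$, where $i$ is a segment and $p$ is a position. We regard a path as a set of $m$ cells. Let $R_j$ be the set of paths that start at position $j$, obey the bound $K$, and are affordable for vehicle $j$. Then $|R_j|\le(2K+1)^{m-1}$. A feasible solution is a choice of pairwise disjoint paths $P_j\in R_j$, for $j=1,\ldots,n$, and any such choice covers $\Omega$.

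Call $X\subseteq\Omega$ a {\em $j$-state} if it contains every cell $(i,p)$ with $p\le j-(i-1)K$, and no cell $(i,p)$ with $p>j+(i-1)K$.

\medskip
\noindent{\bf Algorithm Occupancy}

\smallskip
\noindent{\em Boundary Condition.} Set $f_0(\emptyset)=0$, and $f_0(X)=\infty$ for every other $0$-state $X$.

\smallskip
\noindent{\em Recurrence Relation.} For $j=1,\ldots,n$ and every $j$-state $X$, set
\[
f_j(X)=\min_P\ \max\{f_{j-1}(X\setminus P),\ \delta_j\ell(P)\}.
\]
The minimum is over all $P\in R_j$ such that $P\subseteq X$ and $X\setminus P$ is a $(j-1)$-state. An empty minimum is $\infty$. For problem $TU$, replace the maximum by a sum.

\smallskip
\noindent{\em Optimal Solution Value.} Return $f_n(\Omega)$, where $\infty$ means infeasible, and backtrack to find the paths.

\begin{proposition}\label{p:limited}
Algorithm Occupancy solves $MU$ and $TU$ with limited position changes in time
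\[
O\bigl(n\,Km^2\,(2K+1)^{m-1}\,2^{Km(m-1)}\bigr),
\]
and hence in $O\bigl(n(2K)^{2m^2K+m}\bigr)$ time.
\end{proposition}
\begin{proof}
Unrolling the recurrence shows that $f_n(\Omega)$ is the best value among the feasible solutions in which $P_1\cup\cdots\cup P_j$ is a $j$-state for every $j$. But every feasible solution has this property. Indeed, each cell $(i,p)$ is occupied by some vehicle $k$, and $|p-k|\le(i-1)K$. So $p\le j-(i-1)K$ forces $k\le j$, and $p>j+(i-1)K$ forces $k>j$. This proves optimality.

The definition of a $j$-state leaves at most $\sum_{i=1}^m 2(i-1)K=Km(m-1)$ cells undetermined. We index the states by one bit for each such cell. Thus there are at most $2^{Km(m-1)}$ states for each $j$, and each pair $(X,P)$ is processed in $O(Km^2)$ time. This gives the first bound. Finally, $Km^2\le2^{Km^2}$ and $(2K+1)^{m-1}\le2^{Km}(2K)^m$, so the coefficient of $n$ is at most $2^{2Km^2}(2K)^m\le(2K)^{2m^2K+m}$.
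\end{proof}

Chen and Hall (2026a) obtain the second bound with an additional factor of $\log n+m\log K$. For fixed $m$ and $K$, the running time therefore falls from $O(n\log n)$ to $O(n)$. This completes the proof of Theorem~\ref{thm:main}.

\section{Concluding Remarks}\label{sec:conc}

Two observations account for the harder parts of the classification. First, a long segment can hand out an arbitrary list of numbers to the vehicles. Using this once gives hardness for two segments. Using it again absorbs the differences between the vehicles, and gives hardness for identical vehicles on three. Second, when position changes are limited, the vehicles already planned affect the rest only through the cells they occupy, and few of those cells are in doubt.

Our reductions rely on unequal segment lengths, which every problem in the classification allows. They do not reprove the matching theorems of Yu et al.\ (2004) and Chen and Hall (2026b, 2026c), which show in addition that the two- and three-segment problems remain hard when the lengths are equal. It would be interesting to find a comparably short proof under that further restriction.

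\section*{References}

\begin{hangref}

\item Balas, E. 1999. New classes of efficiently solvable generalized traveling salesman problems. {\em Annals of Operations Research} {\bf 86} 529--558.

\item Bellman, R. 1962. Dynamic programming treatment of the travelling salesman problem. {\em Journal of the ACM} {\bf 9}(1) 61--63.

\item Chen, Z.-L., N.G. Hall. 2026a. Vehicle platooning. arXiv:2608.09864.

\item Chen, Z.-L., N.G. Hall. 2026b. Symmetric numerical three-dimensional matching: Intractability and inapproximability. arXiv:2608.01256.

\item Chen, Z.-L., N.G. Hall. 2026c. Class symmetry in multidimensional matching: Complexity and approximability. arXiv:2612.24779.

\item Coffman, E.G., Jr., M. Yannakakis. 1984. Permuting elements within columns of a matrix in order to minimize maximum row sum. {\em Mathematics of Operations Research} {\bf 9}(3) 384--390.

\item Garey, M.R., D.S. Johnson. 1979. {\em Computers and Intractability: A Guide to the Theory of NP-Completeness}. Freeman, San Francisco.

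\item Held, M., R.M. Karp. 1962. A dynamic programming approach to sequencing problems. {\em Journal of the Society for Industrial and Applied Mathematics} {\bf 10}(1) 196--210.

\item Hsu, W.-L. 1984. Approximation algorithms for the assembly line crew scheduling problem. {\em Mathematics of Operations Research} {\bf 9}(3) 376--383.

\item Kl{\o}ve, T. 2009. Generating functions for the number of permutations with limited displacement. {\em Electronic Journal of Combinatorics} {\bf 16}(1) R104.

\item Yu, W., H. Hoogeveen, J.K. Lenstra. 2004. Minimizing makespan in a two-machine flow shop with delays and unit-time operations is NP-hard. {\em Journal of Scheduling} {\bf 7} 333--348.

\end{hangref}

\end{document}
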